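\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem*{Examples}{Examples}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Leb}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Generalized Change of Variables Formula\\
       for Normalizing Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The density of a normalizing flow is computed with the Change of Variables
Formula (CVF). Koenen, Wright, Maa\ss{} and Behrmann extended this formula to
$\Leb$-diffeomorphisms, which may be irregular on null sets, by combining the
classical CVF with Sard's theorem. We give a proof that uses neither result.
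Both are replaced by one inequality, which follows in a few lines from
Tonelli's theorem, Fatou's lemma and the definition of the derivative. The
proof contains no covering argument and no error estimate.
\end{abstract}

\section{Introduction}

A normalizing flow generates data by sending a sample with known density $p_Z$
through an invertible map $f:Z\to X$. Its likelihood can be evaluated because
of the \emph{Change of Variables Formula (CVF)}
\begin{align}\label{CVF}
  \int_{f^{-1}(A)} p_Z(z)\,dz
  = \int_A p_Z\big(f^{-1}(x)\big)\,\big|\det J_{f^{-1}}(x)\big|\,dx ,
\end{align}
which is classical when $f$ is a diffeomorphism and $A\subseteq X$ is
measurable.

Activations such as ReLU lead outside this setting. To cover them,
\citet[Thm.~4]{Koenen} proved eq.~\eqref{CVF} for a larger class of maps, the
\emph{$\Leb$-diffeomorphisms}. They discard the critical values by Sard's
theorem, obtain a diffeomorphism on the remaining set from the inverse function
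theorem, and apply the classical CVF to it. The substance of that proof lies in
Sard's theorem and the classical CVF, each of which requires an estimate for
the volume of a nonlinear image.

We prove the same theorem without these two results. The inverse function
theorem is kept, but the only substitutions we take for granted are affine
ones. The idea is to compare two subsets of $\R^{2n}$, one defined by the
derivative of $f$ and the other by its difference quotients. The volumes of
both can be read off from their slices, and Fatou's lemma gives a one-sided CVF
that is valid even in the presence of critical points. Applied to the critical
set, it shows that the critical values are negligible. Applied to $f$ and to
$f^{-1}$, it gives eq.~\eqref{CVF}.

\section{Background on Measure Theory and the Linear CVF}\label{Background}

We write $\lambda^n$ for the Lebesgue measure, abbreviate $d\lambda^n(x)$ to
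$dx$, and use the conventions $1/0=\infty$ and $0\cdot\infty=0$. Open sets
$Z,X\subseteq\R^n$ carry the $\sigma$-algebras $\Leb(Z)$ and $\Leb(X)$ of their
Lebesgue measurable subsets. If $f:Z\to X$ is measurable for these
$\sigma$-algebras, a distribution $\mathbb{P}_Z$ on $Z$ has the
\emph{pushforward} $\mathbb{P}_f(A):=\mathbb{P}_Z(f^{-1}(A))$.

Apart from Tonelli's theorem and the basic rules of integration, we use four
facts. The first three are in \citet[Ch.~2]{Folland}, and the last is in
\citet[Thm.~9.24]{Rudin1976}.
\begin{itemize}
\item[(F1)] \emph{Fatou's lemma for sets.} If $S,S_1,S_2,\dots$ are measurable
for a measure $\mu$ and each point of $S$ lies in all but finitely many $S_k$,
then $\mu(S)\le\liminf_k\mu(S_k)$.
\item[(F2)] \emph{Regularity.} The Lebesgue measure of a measurable set is the
infimum of the measures of its open supersets. Lebesgue measurable sets and
functions agree with Borel ones outside a Borel null set.
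\item[(F3)] \emph{Affine maps.} An invertible map $v\mapsto Mv+b$ multiplies
Lebesgue measure by $|\det M|$.
\item[(F4)] \emph{Inverse function theorem.} If $U\subseteq\R^n$ is open and
$f:U\to\R^n$ is injective and $C^1$ with $\det J_f\neq0$ everywhere, then
$f(U)$ is open and the inverse $g$ is $C^1$ with $J_g(x)=J_f(g(x))^{-1}$.
\end{itemize}
Throughout, $Q:=(-\frac12,\frac12)^n$. For \emph{every} $n\times n$ matrix $M$
we have
\begin{align}\label{Linear}
  \lambda^n\big(\{v\in\R^n \mid Mv\in Q\}\big)=\frac{1}{|\det M|}.
\end{align}
For invertible $M$ this is (F3). For singular $M$ the set contains a ball
around $0$ and all its translates along $\ker M$, so both sides are infinite.

\section{Simplified Derivation of the CVF}

The textbook proof of the classical CVF lays a fine grid over a compact set,
compares $f$ with an affine map uniformly on each cell, and sums the errors; see
the outline in \citet[Sec.~2]{Gouezel}. Following \citet{Schwartz}, it suffices
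to prove one inequality and apply it to the inverse as well, and we borrow this
device. Critical values call for a further estimate, in which the image of a
cell is enclosed in a thin slab. The two estimates can be merged into a single
inequality \citep{Flett}, which is still proved by covering. Proofs by
integration by parts \citep{Lax,LiuZhang} avoid the grid, but they need the
divergence identity for cofactors and an approximation by smoother maps.

There are also versions of the CVF for injective differentiable maps with
critical points (\citealp[Thm.~7.26]{Rudin1987}; \citealp[Thm.~263D]{Fremlin}).
The theorem of \citet{Koenen} follows quickly from either of them. This only
relocates the work, since they rest on differentiation of measures or covering
theorems.

Closest to our argument is the idea of smoothing with a narrow kernel,
exchanging the order of integration and rescaling to the linear case. We do not
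claim this idea. For diffeomorphisms we attribute it to the short proof of
\citet{Netuka}, which we cite from memory. Bounding a density by Fatou's lemma
and Fubini's theorem is likewise familiar from projection theorems
\citep[Ch.~9]{Mattila}. Our contribution is to ask only for an inequality when
passing to the limit. Then no dominating function or uniform bound is needed,
and the limit may be infinite, which is exactly what happens at critical
points.

\subsection{$\Leb$-Diffeomorphisms}

We first recall the class of maps introduced by \citet[Def.~2]{Koenen}.

\begin{Definition}[$\Leb$-diffeomorphism]\label{Def}
Let $Z,X\subseteq\R^n$ be open. We call $f:Z\to X$ an
\emph{$\Leb$-diffeomorphism} if, for some closed null set $N_Z$ and some null
set $N_X$, it restricts to a $C^1$ bijection $Z\setminus N_Z\to X\setminus N_X$
whose critical set
\begin{align*}
  C:=\{z\in Z\setminus N_Z \mid \det J_f(z)=0\}
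\end{align*}
has measure zero.
\end{Definition}

Nothing is required of $f$ on $N_Z$. For a point $x$, the symbol $f^{-1}(x)$
refers to the inverse of the restriction. For a set $A$, the symbol $f^{-1}(A)$
is the full preimage in $Z$.

\begin{Examples}
Two maps of the real line show the typical defects.
\begin{enumerate}
\item Leaky ReLU has a kink. Here $N_Z=N_X=\{0\}$ and $C=\emptyset$.
\item The planar flow $z\mapsto z-\tanh z$ has a critical point. Here
$N_Z=N_X=\emptyset$ and $C=\{0\}$.
\end{enumerate}
\end{Examples}

\subsection{One-sided CVF}

The following inequality is our only lemma. It makes no assumption on the
critical points (the proof is in Appendix~\ref{Proofs}).

\begin{Lemma}[One-sided CVF]\label{OneSided}
Let $U\subseteq\R^n$ be open, and let $f:U\to\R^n$ be injective and $C^1$, with
inverse $g:f(U)\to U$. Put
\begin{align*}
  w(x):=\frac{1}{|\det J_f(g(x))|}\in(0,\infty].
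\end{align*}
Then $f(U)$, $g$ and $w$ are Borel, and every Borel function
$p:U\to[0,\infty]$ satisfies
\begin{align}\label{Inequality}
  \int_{f(U)} p(g(x))\,w(x)\,dx\;\le\;\int_U p(z)\,dz .
\end{align}
\end{Lemma}

To see why this should hold, let $p$ be the indicator of an open set $E$. By
eq.~\eqref{Linear}, the left-hand side is the volume of the set of pairs
$(x,v)$ with $x\in f(E)$ and $J_f(g(x))v\in Q$. Replace the derivative by a
difference quotient and write $z=g(x)+\eps v$. The second condition becomes
$f(z)-x\in\eps Q$. For fixed $x$, it describes a curved set of points $z$ whose
volume is hard to find. For fixed $z$, it describes a cube of points $x$. We
therefore integrate over $x$ first.

\subsection{CVF for $\Leb$-Diffeomorphisms}

Lemma~\ref{OneSided} yields the main theorem of \citet{Koenen} under its
original hypotheses. The statement below includes the facts needed for the
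formula to make sense, so that none of their lemmas is required (the proof is
in Appendix~\ref{Proofs}).

\begin{Theorem}[CVF for $\Leb$-diffeomorphisms]\label{Main}
Every $\Leb$-diffeomorphism $f:Z\to X$ is $\Leb(Z)$-$\Leb(X)$-measurable, and
$f^{-1}$ is $C^1$ on an open subset of $X$ whose complement in $X$ is null. If
a distribution $\mathbb{P}_Z$ on $Z$ has Lebesgue density $p_Z$, then
eq.~\eqref{CVF} holds for all $A\in\Leb(X)$. Thus $\mathbb{P}_f$ has the
density
\begin{align*}
  p_f(x)=p_Z\big(f^{-1}(x)\big)\,\big|\det J_{f^{-1}}(x)\big|
  \qquad(\text{a.e. } x\in X).
\end{align*}
\end{Theorem}

The proof applies the lemma three times. Since $w=\infty$ on $f(C)$, the choice
$p=\one_C$ forces $f(C)$ to be null. Once $C$ and $f(C)$ are removed, the lemma
applies to both $f$ and its inverse, and the two inequalities are opposite to
each other. Table~\ref{Comparison} shows which steps of the usual argument
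disappear.

\begin{table}[ht]
\caption{The route through Sard's theorem and the classical CVF, with their
textbook proofs, compared with the proof in Appendix~\ref{Proofs}. Both use
(F3) and (F4).}
\label{Comparison}
\centering\small
\medskip
\begin{tabular}{lll}
\toprule
\textsc{Step} & \textsc{Usual route} & \textsc{This proof}\\
\midrule
Linearization & uniform estimates on compact sets & definition of the derivative\\
Local to global & grid of cubes, summation of errors & Tonelli and Fatou\\
Critical values & further covering, by thin slabs & $p=\one_C$ in eq.~\eqref{Inequality}\\
\bottomrule
\end{tabular}
\end{table}

\section{Connection to Coupling Flows}

The proof of Lemma~\ref{OneSided} has an interpretation in terms of flows,
which is not needed for the argument. Suppose that $U=f(U)=\R^n$, and consider
the following map of $\R^{2n}$, where $z=g(x)+\eps v$:
\begin{align*}
  (x,v)\;\mapsto\;(x,\eps v)\;\mapsto\;(x,z)\;\mapsto\;(x-f(z),z)
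  \;\mapsto\;\Big(z,\frac{f(z)-x}{\eps}\Big).
\end{align*}
The two middle steps are additive coupling layers \citep{Dinh}. They translate
each slice, so they preserve volume whether or not $f$ and $g$ are smooth. The
two outer steps are linear, and their volume factors cancel. As $\eps\to0$,
this volume-preserving flow converges pointwise to
$(x,v)\mapsto(g(x),J_f(g(x))v)$. In the limit, the nonlinear distortion of the
first component is balanced against a linear distortion of the second. This is
where the Jacobian determinant comes from.

\section{Conclusion}

We have derived the CVF for $\Leb$-diffeomorphisms from affine substitutions,
basic integration theory and the inverse function theorem. A single inequality
takes over the roles of Sard's theorem and of the classical CVF, and the latter
is reproved along the way. Admitting critical points costs only the singular
case of eq.~\eqref{Linear} and one more application of that inequality.

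\begin{thebibliography}{99}

\bibitem[Dinh et~al.(2015)]{Dinh}
Dinh, L., Krueger, D., and Bengio, Y.
NICE: Non-linear independent components estimation.
\emph{ICLR Workshop}, 2015. arXiv:1410.8516.

\bibitem[Flett(1964)]{Flett}
Flett, T.~M. On transformations in $\R^n$ and a theorem of Sard.
\emph{Amer. Math. Monthly}, 71:623--629, 1964.

\bibitem[Folland(1999)]{Folland}
Folland, G.~B. \emph{Real Analysis}. Wiley, 2nd edition, 1999.

\bibitem[Fremlin(2001)]{Fremlin}
Fremlin, D.~H. \emph{Measure Theory}, volume~2. Torres Fremlin, 2001.

\bibitem[Gou\"ezel(2022)]{Gouezel}
Gou\"ezel, S. A formalization of the change of variables formula for integrals
in mathlib. arXiv:2207.12742, 2022.

\bibitem[Koenen et~al.(2021)]{Koenen}
Koenen, N., Wright, M.~N., Maa\ss, P., and Behrmann, J.
Generalization of the change of variables formula with applications to residual
flows. arXiv:2107.04346, 2021.

\bibitem[Lax(1999)]{Lax}
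Lax, P.~D. Change of variables in multiple integrals.
\emph{Amer. Math. Monthly}, 106:497--501, 1999.

\bibitem[Liu and Zhang(2017)]{LiuZhang}
Liu, S. and Zhang, Y. On the change of variables formula for multiple
integrals. \emph{J. Math. Study}, 50(3):268--276, 2017.

\bibitem[Mattila(1995)]{Mattila}
Mattila, P. \emph{Geometry of Sets and Measures in Euclidean Spaces}.
Cambridge University Press, 1995.

\bibitem[Netuka(2011)]{Netuka}
Netuka, I. The change-of-variables theorem for the Lebesgue integral.
\emph{Acta Univ. M. Belii Ser. Math.}, 19:37--42, 2011.

\bibitem[Rudin(1976)]{Rudin1976}
Rudin, W. \emph{Principles of Mathematical Analysis}. McGraw-Hill, 3rd edition,
1976.

\bibitem[Rudin(1987)]{Rudin1987}
Rudin, W. \emph{Real and Complex Analysis}. McGraw-Hill, 3rd edition, 1987.

\bibitem[Schwartz(1954)]{Schwartz}
Schwartz, J. The formula for change in variables in a multiple integral.
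\emph{Amer. Math. Monthly}, 61:81--85, 1954.

\end{thebibliography}

\appendix

\section{Simplified Derivation of the Change of Variables Formula}\label{Proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{OneSided}}]
Let $E\subseteq U$ be open. It is a countable union of compact sets, hence so
is $g^{-1}(E)=f(E)$. Therefore $f(U)$, $g$ and $w$ are Borel. For $\eps>0$,
consider the Borel sets
\begin{align*}
  S&:=\big\{(x,v)\in f(E)\times\R^n \;\big|\; J_f(g(x))\,v\in Q\big\},\\
  S_\eps&:=\Big\{(x,v)\in f(E)\times\R^n \;\Big|\;
     g(x)+\eps v\in E,\ \ \frac{f(g(x)+\eps v)-x}{\eps}\in Q\Big\}.
\end{align*}
Substituting $z=g(x)+\eps v$ for fixed $x$ and then using Tonelli's theorem, we
get
\begin{align*}
  \lambda^{2n}(S_\eps)
  =\eps^{-n}\int_{f(E)}\int_E \one_{\eps Q}\big(f(z)-x\big)\,dz\,dx
  \le\eps^{-n}\int_E \lambda^n\big(f(z)-\eps Q\big)\,dz
  =\lambda^n(E).
\end{align*}
Since $x=f(g(x))$, the quotient in the definition of $S_\eps$ tends to
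$J_f(g(x))v$ as $\eps\to0$. As $E$ and $Q$ are open, each point of $S$ thus
lies in $S_\eps$ for all sufficiently small $\eps$. By eq.~\eqref{Linear} and
(F1),
\begin{align}\label{Sets}
  \int_{f(E)} w(x)\,dx=\lambda^{2n}(S)
  \le\liminf_{k\to\infty}\lambda^{2n}(S_{1/k})\le\lambda^n(E).
\end{align}
The left-hand side of eq.~\eqref{Sets} is monotone in $E$. Taking the infimum
over open supersets (F2), we obtain $\int_{f(E)}w\le\lambda^n(E)$ for every
Borel set $E\subseteq U$. This is eq.~\eqref{Inequality} for $p=\one_E$, and
linearity and monotone convergence give it for all Borel $p\ge0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{Main}}]
The critical set $C$ is relatively closed in the open set $Z\setminus N_Z$.
Lemma~\ref{OneSided}, applied on $Z\setminus N_Z$ with $p=\one_C$, gives
\begin{align*}
  \infty\cdot\lambda^n(f(C))\le\lambda^n(C)=0,
\end{align*}
so $f(C)$ is null. Hence the open set $U:=Z\setminus(N_Z\cup C)$ and its image
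$V:=X\setminus(N_X\cup f(C))$ have null complements in $Z$ and $X$,
respectively. By (F4), $V$ is open and the inverse $g:V\to U$ is $C^1$ with
$|\det J_g|=w$.

Let $p\ge0$ be a Borel function on $U$ and put $q:=(p\circ g)\,|\det J_g|$.
Applying Lemma~\ref{OneSided} first to $f|_U$ and $p$, and then to $g$ and $q$,
we find
\begin{align*}
  \int_U p(z)\,dz\;\ge\;\int_V q(x)\,dx
  \;\ge\;\int_U\frac{q(f(z))}{|\det J_g(f(z))|}\,dz\;=\;\int_U p(z)\,dz .
\end{align*}
Consequently,
\begin{align}\label{Equality}
  \int_U p(z)\,dz=\int_V p(g(x))\,|\det J_g(x)|\,dx .
\end{align}

It remains to pass from Borel sets to Lebesgue sets. As $|\det J_g|>0$,
eq.~\eqref{Equality} with $p=\one_E$ shows that a Borel set $E\subseteq U$ is
null if and only if $f(E)$ is null. The homeomorphisms $f|_U$ and $g$ thus
preserve both Borel sets and null sets. By (F2), they preserve Lebesgue
measurable sets, and eq.~\eqref{Equality} extends to Lebesgue measurable
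$p\ge0$.

Now let $A\in\Leb(X)$. The preimage $f^{-1}(A)$ is the union of $g(A\cap V)$
and a subset of the null set $Z\setminus U$, so it belongs to $\Leb(Z)$. With
$p=p_Z\one_{g(A\cap V)}$, eq.~\eqref{Equality} becomes
\begin{align*}
  \int_{f^{-1}(A)}p_Z(z)\,dz=\int_{A\cap V}p_Z(g(x))\,|\det J_g(x)|\,dx .
\end{align*}
Since $g=f^{-1}$ on the open set $V$ and $X\setminus V$ is null, this is
eq.~\eqref{CVF}.
\end{proof}

\end{document}
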